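# Optimal covariance-deficit estimation and degree-free multinomial approximation for Lorentzian count laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of estimating the normalized covariance deficit of a homogeneous Lorentzian count law in operator norm. For $m$ categories, accuracy $\varepsilon$ and failure probability $\delta$, it has order $(m+\log(1/\delta))/\varepsilon^2$ at every total count $k\ge2$. The mean is unknown and categories may be arbitrarily rare. The estimator runs in time polynomial in $m$, $1/\varepsilon$, $1/\delta$ and $\log k$. The previous upper bound, due to Schubr, was $O(m\varepsilon^{-2}\log(m/\delta))$. We also sharpen both of his comparisons with the matching multinomial law. Total variation is at most $7/2$ times the trace of the deficit, which removes a factor of order $\log k$. The best coefficient of the trace for relative entropy is $\frac12\log k+O(1)$, which closes a factor-two gap.

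**Keywords.** covariance estimation; Lorentzian polynomials; minimax sample complexity; rare categories; matrix martingales; multinomial approximation.
**2020 Mathematics Subject Classification.** Primary 62H12; Secondary 60E15, 62C20.

## 1 Introduction

Consider a random vector $A$ that counts $k$ balls in $m$ categories and whose generating polynomial is Lorentzian. With $q=\mathbb EA/k$, $Q=\operatorname{diag}(q)$ and $u=\sqrt q$, its normalized covariance deficit is

$$D=I-uu^T-\frac1kQ^{-1/2}\operatorname{Cov}(A)Q^{-1/2}.$$

Categories of mean zero receive zero rows and columns. One has $0\preceq D\preceq I$, and $D=0$ for the multinomial law $\operatorname{Mult}(k,q)$.

Schubr [19, Theorem 2.1] estimates $D$ in operator norm from $O(m\varepsilon^{-2}\log(m/\delta))$ observations, uniformly in $k$ and $q$. His lower bound is $\Omega(m/\varepsilon^2)$, at degree two. The logarithm enters his proof twice: through Minsker's matrix mean [15], and through the requirement that no category mean be badly underestimated. Earlier, Daskalakis, Kamath and Tzamos [7] estimated the covariance of sums of independent categorical vectors, in a different metric, from $O(m^4\varepsilon^{-2})$ observations.

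Logarithm-free bounds are known in neighboring models. Abdalla and Zhivotovskiy [1] obtain them for covariance matrices under bounded kurtosis, an assumption that rare categories violate. Feige and Ofek [8] and Le, Levina and Vershynin [12] obtain them for regularized sparse graphs with independent edges. For pair counts, Jain and Orlitsky [9] normalize by empirical margins and control the noise outside an unknown set of rows of small weight, with a logarithmic loss in that weight. Tang, Chhor, Klopp, Tsybakov and Zhang [21] treat low-rank multinomial tensors in Frobenius and entrywise $\ell^1$ loss. Here $D$ may have full rank, and the balls within one observation are dependent.

Theorem 2.1 reduces the number of observations to $O((m+\log(1/\delta))/\varepsilon^2)$, and Proposition 8.1 matches this at every degree. The proof has four parts. Coloring the balls turns the deficit into a cross-covariance with bounded mixed fourth moments. A barrier filter and a matrix martingale estimate it without a logarithm, at constant confidence. A semidefinite program repairs the underestimated categories. Finally, random thinnings of one sample raise the confidence at additive cost.

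The Lorentzian input is taken from [19] and rests on Brändén and Huh [5] and on Anari, Liu, Oveis Gharan and Vinzant [2]. The filter adapts the barrier of Batson, Spielman and Srivastava [3], used for covariance estimation by Srivastava and Vershynin [20]. The martingale was suggested by the nonbacktracking norm bound of Benaych-Georges, Bordenave and Knowles [4]. The thinning lemma uses Marton's device of conditioning a product law and applying the entropy chain rule [14]. The last step is a median-of-means tournament in the spirit of Lugosi and Mendelson [13].

**Distance to the multinomial law.** Let $H_k$ be the $k$th harmonic number and $h_k=k(H_k-1)/(k-1)=\log k+O(1)$. Theorem 7.1 of [19] bounds relative entropy from $\operatorname{Mult}(k,q)$ by $h_k\operatorname{tr}D$, and total variation by $(2h_k-1)\operatorname{tr}D$. Its example forces an entropy coefficient of only $\frac12\log k+O(1)$. For real-stable laws the total-variation coefficient is one [18, Theorem 1.3].

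> *Question.* Is the total-variation coefficient bounded over all Lorentzian count laws, and what is the leading constant for relative entropy?

Theorem 7.1 below gives the bound $7/2$ and the constant $1/2$. In related work, Roos [17] treats independent summands, Jaramillo and Melbourne [10] treat univariate relatively log-concave laws, and Kortchemski [11, Lemma 3.1] bounds the relative entropy of a subsample by that of the full Lorentzian count.

## 2 Model and estimator

Let $k,m\ge2$. We assume that $p(z)=\mathbb Ez^A$ is homogeneous of degree $k$ and Lorentzian. Equivalently, $p$ and all its nonzero partial derivatives are log-concave on the positive orthant [5, Theorem 2.30]. Put

$$\lambda=kq,\qquad \Lambda=\operatorname{diag}(\lambda),\qquad \Delta=D+uu^T,$$

so that $\Lambda-\operatorname{Cov}(A)=\Lambda^{1/2}\Delta\Lambda^{1/2}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $U,V\in\mathbb R^m$ define

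$$Z(U,V)=\tfrac12(UV^T+VU^T),\qquad Y(U,V)=\tfrac12\big(|V|^2UU^T+|U|^2VV^T\big). \tag{1}$$

Given $0<\varepsilon\le1$ and $0<\delta<1$, set

$$L=\lceil\log(4/\delta)\rceil,\quad s=m+L,\quad \sigma^2=448,\quad b=\lceil(2000\sigma/\varepsilon)^2\rceil,\quad \gamma=\frac{\sigma}{\sqrt b},\quad \eta=\frac1{\sqrt{128b}}.$$

Thus $\gamma\le\varepsilon/2000$ and $\eta\le\gamma/200$. The estimator has five steps.

**Step 1 (scales).** Let $n_i$ be the total count of category $i$ in $N_0=1536sb$ observations. Put $\rho_i=(1+\sqrt{n_i})^2/N_0$ and $R=\operatorname{diag}(\rho)$.

**Step 2 (pairs).** To make one *pair*, take two fresh observations $A,A'$ and color every ball red or blue by an independent fair coin. Set

$$U=\sqrt2\,R^{-1/2}(A_{\rm red}-A'_{\rm red}),\qquad V=\sqrt2\,R^{-1/2}(A'_{\rm blue}-A_{\rm blue}).$$

Make $N=sb$ pairs $(U_a,V_a)$, and write $\widetilde Y_a=Y(U_a,V_a)/(\sigma^2Ns)$.

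**Step 3 (thinning and filtering).** Perform $\lceil e^{11L}\rceil$ independent runs on these same pairs. A run first discards each pair independently with probability $1/2$. Starting from $S_0=0$, it then computes, for $a=1,\dots,N$,

$$\mathcal R_a=\big((1+3a/N)I-S_{a-1}\big)^{-1}.$$

An undiscarded pair is *accepted* if $\operatorname{tr}(\mathcal R_a^2\widetilde Y_a)\le1/8$, and *rejected* otherwise. Put $S_a=S_{a-1}+\widetilde Y_a$ after an acceptance, and $S_a=S_{a-1}$ in all other cases. The run returns

$$\widetilde\Delta=\frac2N\sum_{a\text{ accepted}}Z(U_a,V_a).$$

**Step 4 (repair).** For each run, minimize $t$ over symmetric $M$ and diagonal $\Omega\succeq0$ subject to

$$0\preceq M\preceq I,\qquad M_{ii}\le4\rho_i,\qquad \operatorname{tr}(R\Omega)\le t\eta^2,\qquad \pm(\widetilde\Delta-M)\preceq tI+\Omega. \tag{2}$$

Any feasible point with value within $\gamma$ of the optimum will do. Call its matrix $M$ a *candidate*.

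**Step 5 (selection).** For every two candidates $M,M'$, choose a unit vector $x$ with $|x^T(M-M')x|=\|M-M'\|$. Make $100L$ blocks of $b$ fresh pairs, and let $\operatorname{med}(x)$ be a median of the block averages of $x^TZ(U,V)x$. Let $\widehat M$ be a candidate minimizing the maximum of $|x^TMx-\operatorname{med}(x)|$ over all chosen vectors. Return

$$\widehat D=\widehat M-\widehat u\widehat u^T,\qquad \widehat u=\sqrt{\rho/k}.$$

**Theorem 2.1 (Optimal unknown-mean estimation).** *The estimator uses*

$$O\!\left(\frac{m+\log(1/\delta)}{\varepsilon^2}\right)$$

*independent observations, with an absolute implied constant. Its running time is polynomial in $m$, $1/\varepsilon$, $1/\delta$ and $\log k$. For every homogeneous Lorentzian count law, with probability at least $1-\delta$,*

$$\|\widehat D-D\|<\varepsilon/2.$$

*On this event, $\widehat d=\|\widehat D\|+\varepsilon/2$ satisfies $\|D\|\le\widehat d\le\|D\|+\varepsilon$.*

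For very small $\delta$, observations can be traded for time. The sample bound of [19] is then still divided by $\log m$.

**Corollary 2.2 (Time polynomial in the log confidence).** *The same accuracy and confidence are attained from $O(m\varepsilon^{-2}\log(m/\delta)/\log m)$ observations, in time polynomial in $m$, $1/\varepsilon$, $\log(1/\delta)$ and $\log k$.*

*Proof.* Let $g=\lceil\log(1/\delta)/\log m\rceil$. Run the estimator on $g$ independent samples, with parameters $\varepsilon/3$ and $\delta'=1/(4m^2)$. Each run uses $O(m/\varepsilon^2)$ observations. At least half the runs fail with probability at most $2^g(\delta')^{g/2}\le\delta$. Otherwise some output is within $\varepsilon/3$ of a strict majority of the outputs, and any such output has error below $\varepsilon/3+\varepsilon/6$. □

## 3 Covariance structure and a mixed fourth moment

Let $X$ be the label of a uniform ball of $A$, and put $B=A-e_X$. Let $J$ be the joint law of the labels of two distinct uniform balls. We use the following facts.

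**Lemma 3.1 (Lorentzian structure; [19, Lemmas 3.1, 3.2 and 4.1]).**

1. *One has $0\preceq D\preceq I-uu^T$ and $D_{ii}\le(k-1)q_i$. Moreover $p(z)\le\langle q,z\rangle^k$ for $z\ge0$.*
2. *One has $J=qq^T-Q^{1/2}DQ^{1/2}/(k-1)$. Given $X=i$, the count $B$ is Lorentzian of degree $k-1$, with mean fraction $(J_{ij}/q_i)_j$.*
3. *Every real function $F$ satisfies $\operatorname{Var}F(A)\le k\,\mathbb E\operatorname{Var}(F(A)\mid B)$.*

In particular,

$$0\preceq\Delta\preceq I,\qquad \Delta_{ii}\le\lambda_i,\qquad \operatorname{Cov}(A)\preceq\Lambda,\qquad \mathbb Ez^A\le e^{\langle\lambda,z-\mathbf 1\rangle}. \tag{3}$$

The covariance bound also holds in degree one. The next lemma is a scalar form of the one-ball argument in [19, Theorem 5.1]. Write $|f|_\lambda^2=\sum_i\lambda_if_i^2$.

**Lemma 3.2 (Mixed fourth moment).** *If $f,g\in\mathbb R^m$ have disjoint supports, then*

$$\mathbb E\big[\langle f,A-\lambda\rangle^2\langle g,A-\lambda\rangle^2\big]\le7|f|_\lambda^2|g|_\lambda^2.$$

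*Proof.* Lemma 3.1 and $|\Delta_{ij}|\le\sqrt{\lambda_i\lambda_j}$ give

$$\mathbb E[B_j\mid X=i]=\lambda_j-\sqrt{\lambda_j/\lambda_i}\,\Delta_{ij}\le2\lambda_j.$$

Hence $\operatorname{Cov}(B\mid X=i)\preceq2\Lambda$. Since $(\Delta^2)_{ii}\le\lambda_i$,

$$\mathbb E[\langle g,B-\lambda\rangle^2\mid X=i]\le2|g|_\lambda^2+(\Delta\Lambda^{1/2}g)_i^2/\lambda_i\le3|g|_\lambda^2,$$

and likewise for $f$. Let $F(a)=\langle f,a-\lambda\rangle\langle g,a-\lambda\rangle$. Then

$$F(B+e_i)-F(B)=f_i\langle g,B-\lambda\rangle+g_i\langle f,B-\lambda\rangle,$$

and at most one term is nonzero. Therefore

$$\operatorname{Var}F(A)\le k\,\mathbb E(F(A)-F(B))^2\le6|f|_\lambda^2|g|_\lambda^2.$$

Finally, (3) gives $|\mathbb EF(A)|\le|f|_\lambda|g|_\lambda$. □

**Lemma 3.3 (Colored pairs).** *Fix $R$ and put $T=R^{-1/2}\Lambda^{1/2}$. A pair from Step 2 satisfies*

$$\mathbb EZ(U,V)=T\Delta T,\qquad \mathbb E\langle x,U\rangle^2\langle y,V\rangle^2\le28|Tx|^2|Ty|^2.$$

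*Proof.* Conditioning on $A$ gives $\operatorname{Cov}(A_{\rm red},A_{\rm blue})=(\operatorname{Cov}(A)-\Lambda)/4$, which proves the identity. The four colored counts have joint generating polynomial $p((z+z')/2)\,p((w+w')/2)$. It is Lorentzian, because nonnegative linear substitutions and products preserve the class [5, Theorem 2.10 and Corollary 2.32]. The variables $\langle x,U\rangle$ and $\langle y,V\rangle$ are centered linear forms of this count, with disjoint supports. Their squared weighted norms are $2|Tx|^2$ and $2|Ty|^2$. Apply Lemma 3.2. □

## 4 A self-normalized matrix inequality

The filter selects summands adaptively, so we need an inequality for martingales. All probability spaces below are finite, and $\mathbb E_a$ denotes conditional expectation given $\mathcal F_a$.

**Theorem 4.1 (Adaptively selected cross-products).** *Let $s\ge m$ and $\sigma>0$. Let $\mu$ be a law on $\mathbb R^m\times\mathbb R^m$ with*

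$$\int\langle x,U\rangle^2\langle y,V\rangle^2\,d\mu\le\sigma^2|x|^2|y|^2\quad\text{for all }x,y.$$

*Let $(U_a,V_a)_{a\le N}$ be adapted, and suppose that $\mathbb E_{a-1}F(U_a,V_a)\le\int F\,d\mu$ whenever $F\ge0$ and $F(0,0)=0$. Define $Z_a,Y_a$ by (1). If $\sum_aY_a\preceq4\sigma^2NsI$ almost surely, then with probability at least $3/4$,*

$$\Big\|\sum_{a=1}^N(Z_a-\mathbb E_{a-1}Z_a)\Big\|\le20\sigma\sqrt{Ns}.$$

*Proof.* Put $\theta=1/16$ and rescale $U$ so that $\sigma=\theta/\sqrt{Ns}$. Write $\nu_a=\mathbb E_{a-1}Z_a$ and $G_a=Z_a-\nu_a$. We show that $\sum_aG_a\preceq\frac54I$ with probability at least $7/8$. Replacing $V$ by $-V$ gives the other side.

Let $K=Y/(|U||V|)$, with $K=0$ if $|U||V|=0$. Then

$$\pm Z\preceq K,\qquad \operatorname{tr}K=|U||V|,\qquad Y=(\operatorname{tr}K)K,\qquad \int Y\,d\mu\preceq\sigma^2mI.$$

Since $\frac12|U_a|^2|V_a|^2\le\|Y_a\|\le4\theta^2$, we have $\operatorname{tr}K_a\le3\theta$. For unit $x,y$, the hypotheses give $\mathbb E_{a-1}(x^TZ_ay)^2\le\sigma^2$. Hence $\|\nu_a\|\le\sigma$ and $\|G_a\|\le4\theta$. Spectral decomposition gives, for predictable $C,C'\succeq0$,

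$$\mathbb E_{a-1}\operatorname{tr}(CG_aC'G_a)\le\sigma^2\operatorname{tr}C\operatorname{tr}C',\qquad \mathbb E_{a-1}(\operatorname{tr}CG_a)^2\le\sigma^2(\operatorname{tr}C)^2. \tag{4}$$

Define a symmetric matrix martingale by

$$P_0=I,\qquad P_a=P_{a-1}+\chi_aP_{a-1}G_aP_{a-1},\qquad \chi_a=\mathbf 1\{\operatorname{tr}P_{a-1}^4\le36s\}.$$

To first order, its inverse decreases by $G_a$ at step $a$. We show that it is likely to stay positive definite.

*The fourth trace.* Suppose $\chi_a=1$, and abbreviate $P=P_{a-1}$, $G=G_a$ and $F=PGP$. Expansion and Cauchy–Schwarz give

$$\operatorname{tr}(P+F)^4\le\operatorname{tr}P^4+4\operatorname{tr}P^3F+8\operatorname{tr}P^2F^2+3\operatorname{tr}F^4.$$

Here $\operatorname{tr}P^2F^2=\operatorname{tr}(P^4GP^2G)$, and

$$\operatorname{tr}F^4=\operatorname{tr}\big[(P^2GP^2G)^2\big]\le\|P^2GP^2G\|_F^2\le16\theta^2\operatorname{tr}(P^4GP^4G).$$

By (4) and $\operatorname{tr}P^2\le\sqrt{m\operatorname{tr}P^4}\le6s$,

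$$\mathbb E_{a-1}\operatorname{tr}P_a^4\le\big[1+\sigma^2s(48+1728\theta^2)\big]\operatorname{tr}P^4\le\Big(1+\frac1{4N}\Big)\operatorname{tr}P^4.$$

This is trivially true when $\chi_a=0$. If some $\chi_a$ vanishes, then $\operatorname{tr}P_N^4>36s$. That event has probability at most $e^{1/4}/36<1/16$.

*The interaction with a new summand.* Put $\zeta_a=\operatorname{tr}[K_a(P_{a-1}-I)]$. For a fixed pair $(U,V)$, orthogonality of martingale increments and (4) give

$$\mathbb E\big(\operatorname{tr}[K(P_{a-1}-I)]\big)^2\le\sigma^2\sum_{j<a}\mathbb E\chi_j(\operatorname{tr}KP_{j-1}^2)^2\le\sigma^2\sum_{j<a}\mathbb E\chi_j\operatorname{tr}(YP_{j-1}^4).$$

By the domination hypothesis, $\mathbb E\zeta_a^2$ is at most the $\mu$-integral of the left side. Hence

$$\mathbb E\sum_a\zeta_a^2\le36\sigma^4N^2ms\le36\theta^4.$$

So $\sum_a\zeta_a^2>1/64$ has probability below $1/16$.

*The inverse.* Work on the event, of probability at least $7/8$, where all $\chi_a=1$ and $\sum_a\zeta_a^2\le1/64$. Suppose $P=P_{a-1}\succ0$. Since $\|P\|\le3\sqrt s$,

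$$\|P^{1/2}G_aP^{1/2}\|\le\operatorname{tr}(K_aP)+\sigma\|P\|\le3\theta+\tfrac18+3\theta=\tfrac12.$$

By induction every $P_a$ is positive definite. The inequality $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$ gives

$$P_a^{-1}\preceq P^{-1}-G_a+2G_aPG_a\preceq P^{-1}-G_a+4Z_aPZ_a+4\nu_aP\nu_a.$$

Write $Z_a=K_a^{1/2}OK_a^{1/2}$ with $O$ symmetric and $\|O\|\le1$. Then

$$Z_aPZ_a\preceq\operatorname{tr}(K_aP)K_a=Y_a+\zeta_aK_a.$$

For unit $x$ one has $(x^TK_ax)^2\le x^TY_ax$, so Cauchy–Schwarz gives $\sum_a\zeta_aK_a\preceq(\theta/4)I$. Also $\sum_a\|\nu_aP_{a-1}\nu_a\|\le3N\sigma^2\sqrt s\le3\theta^2$. Summing over $a$ and using $P_N^{-1}\succ0$ yields

$$\sum_aG_a\preceq\big[1+4(4\theta^2+\theta/4+3\theta^2)\big]I\preceq\tfrac54I.\qquad\square$$

## 5 Random thinning and confidence

Let $\mu$ be a law on a finite set $\mathcal X$, and let $*$ be a blank symbol. An adapted sequence $\xi_1,\dots,\xi_N$ in $\mathcal X\cup\{*\}$ is an *$L$-deletion process* if

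$$\mathbb P(\xi_a=x\mid\mathcal F_{a-1})=g_a(x)\mu(x)\ \ (x\in\mathcal X),\qquad 0\le g_a\le\tfrac12,\qquad \sum_a\mathbb E\int(\tfrac12-g_a)\,d\mu\le L.$$

One may view it as a fairly thinned iid sample from which at most $L$ further entries, on average, are deleted online.

We use $\phi(x)=x\log x-x+1$. Taylor's formula gives $\phi(x)\ge(1-x)^2/(2\max\{1,x\})$.

**Lemma 5.1 (Confidence from thinning).** *Let $L\ge1$, and suppose that every $L$-deletion process lies in a set $\mathcal G$ with probability at least $1/2$. For $\mathbf x\in\mathcal X^N$, let $\alpha(\mathbf x)$ be the probability of obtaining an element of $\mathcal G$ by blanking each entry independently with probability $1/2$. Then*

$$\mu^{\otimes N}\{\alpha<e^{-10L}\}\le e^{-L}.$$

*Proof.* Suppose not, and draw $\mathbf X$ from $\mu^{\otimes N}$ conditioned on $\{\alpha<e^{-10L}\}$. Let $f_a$ be the $\mu$-density of $X_a$ given the earlier entries. The conditioned law has relative entropy at most $L$, so the chain rule gives

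$$\sum_a\mathbb E\int\phi(f_a)\,d\mu\le L.$$

Given $\mathbf X$, keep its entries independently with probabilities $p_a(X_a)$, where $p_a=\min\{1,1/(2f_a)\}$. Let $\mathcal F_a$ be generated by the first $a$ entries and coins. Earlier coins depend only on earlier entries, so $X_a$ still has density $f_a$ given $\mathcal F_{a-1}$. The thinned sequence thus has $g_a=\min\{f_a,1/2\}$. Since $(\frac12-x)_+\le\phi(x)$, it is an $L$-deletion process. It lies in $\mathcal G$ with probability at least $1/2$.

With fair coins and the same law of $\mathbf X$, that probability is below $e^{-10L}$. By data processing, the relative entropy of the first joint law of entries and coins from the second is at least $5L-\log2$.

On the other hand, a coin of bias $p$ has relative entropy at most $(2p-1)^2$ from a fair coin. The quantity $f_a(2p_a-1)^2$ equals $f_a$ when $f_a\le1/2$, and $(1-f_a)^2/f_a$ otherwise. In both cases it is at most $4\phi(f_a)$. So the same relative entropy is at most $4L$, a contradiction. □

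## 6 Unknown means and filtered concentration

**Lemma 6.1 (Hellinger control of the scales).** *With probability at least $1-e^{-L}$,*

$$\sum_i(\sqrt{\rho_i}-\sqrt{\lambda_i})^2\le\eta^2. \tag{5}$$

*Proof.* Put $\ell_i=N_0\lambda_i$, and let $j_i$ be $\sqrt{n_i}-\sqrt{\ell_i}$ rounded toward zero. Fix a possible value of the vector $j$. On the event that it occurs, $y_i=(\sqrt{\ell_i}+j_i)^2$ lies between $\ell_i$ and $n_i$. Take $z_i=y_i/\ell_i$, with $z_i=1$ if $\ell_i=0$. Then $z_i^{n_i}\ge z_i^{y_i}$, where $0^0=1$. By (3) and Markov's inequality, the event has probability at most

$$\exp\Big(-\sum_i\ell_i\phi(z_i)\Big)\le e^{-|j|^2},$$

because $\phi(z)\ge(\sqrt z-1)^2$. Consequently $\mathbb Ee^{|j|^2/2}\le(\sum_{l\in\mathbb Z}e^{-l^2/2})^m\le e^m$. So $|j|^2\le2s$ except with probability $e^{-L}$. In that case the left side of (5) is at most

$$(|j|+2\sqrt m)^2/N_0\le12s/N_0=\eta^2.\qquad\square$$

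For the rest of this section, fix $\rho$ satisfying (5), and let $\mu$ be the law of a pair. Define

$$\mathcal I=\{i:\lambda_i>4\rho_i\},\qquad W=\operatorname{diag}\big(\max\{1,\lambda_i/(4\rho_i)\}\big).$$

Neither object is known to the estimator. On $\mathcal I$ one has $\lambda_i\le4(\sqrt{\lambda_i}-\sqrt{\rho_i})^2$. Hence

$$\sum_{i\in\mathcal I}\lambda_i\le4\eta^2,\qquad \operatorname{tr}[R(W-I)]\le\eta^2. \tag{6}$$

Put $\bar U=W^{-1/2}U$ and $\bar V=W^{-1/2}V$, and define $\bar Z,\bar Y$ from them by (1). Call a pair *clean* if $(\bar U,\bar V)=(U,V)$. A pair with no ball in $\mathcal I$ is clean, so

$$\mu(\text{not clean})\le8\eta^2=1/(16b). \tag{7}$$

The diagonal matrix $\bar T=W^{-1/2}T$ has entries $\min\{T_{ii},2\}$. By Lemma 3.3, $(\bar U,\bar V)$ satisfies the moment hypothesis of Theorem 4.1 with $\sigma^2=28\cdot16=448$, and $\mathbb E\bar Z=\bar T\Delta\bar T$.

For $0\preceq M\preceq I$ and diagonal $C$, the identity $CMC-M=(C-I)MC+M(C-I)$ gives

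$$\|CMC-M\|\le(1+\|C\|)\Big(\sum_i(C_{ii}-1)^2M_{ii}\Big)^{1/2}. \tag{8}$$

Since $(\bar T_{ii}-1)^2\lambda_i\le4(\sqrt{\lambda_i}-\sqrt{\rho_i})^2$ for every $i$, it follows that

$$\|\mathbb E\bar Z-\Delta\|\le6\eta. \tag{9}$$

**Lemma 6.2 (The filtered mean).** *Apply the filter of Step 3 to any $L$-deletion process of pairs, treating blanks as discarded. With probability at least $1/2$,*

$$\|W^{-1/2}\widetilde\Delta W^{-1/2}-\mathbb E\bar Z\|\le64\gamma. \tag{10}$$

*Proof.* Put $t_a=1+3a/N$. If $0\preceq S_{a-1}\prec t_{a-1}I$, then $\mathcal R_a\succeq I/4$. An accepted pair thus has $\operatorname{tr}(\mathcal R_a\widetilde Y_a)\le1/2$, which gives

$$S_a\prec t_aI,\qquad (t_aI-S_a)^{-1}\preceq\mathcal R_a+2\mathcal R_a\widetilde Y_a\mathcal R_a.$$

By induction the filter is well defined and $S_N\prec4I$. The potential $\Phi_a=\operatorname{tr}(t_aI-S_a)^{-1}$ starts at $m$ and satisfies

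$$\Phi_a\le\Phi_{a-1}-\frac3N\operatorname{tr}\mathcal R_a^2+2\operatorname{tr}(\mathcal R_a^2\widetilde Y_a)\mathbf 1\{a\text{ accepted}\}.$$

Let $\beta=N^{-1}\sum_a\mathbb E\operatorname{tr}\mathcal R_a^2$. Because $\mathbb E\bar Y\preceq\sigma^2mI$, the expected sum of $\operatorname{tr}(\mathcal R_a^2\widetilde Y_a)$ over clean pairs is at most $\beta$. By (7), the expected number of other pairs is at most $s/16$. Each of them adds at most $1/4$ to the potential. Therefore

$$0\le\mathbb E\Phi_N\le m-3\beta+2\beta+s/64.$$

The expected number of rejections is then at most $8\beta+s/16\le8m+3s/16$.

Replace each accepted pair by its barred version, and every other entry by $(0,0)$. Let $\bar Z_a$ be the resulting matrices. Since $\bar Y\preceq W^{-1/2}YW^{-1/2}$, $W\succeq I$ and $S_N\prec4I$, Theorem 4.1 applies. With probability at least $3/4$,

$$\Big\|\sum_a(\bar Z_a-\mathbb E_{a-1}\bar Z_a)\Big\|\le20\sigma\sqrt{Ns}.$$

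For the drift, put $w_a(x)=\frac12-g_a(x)\mathbf 1\{x\text{ would be accepted at step }a\}$. This function is predictable and takes values in $[0,1/2]$. Moreover

$$\sum_a\mathbb E\int w_a\,d\mu\le L+8m+3s/16\le9s.$$

Cauchy–Schwarz gives $\|\mathbb E_{a-1}\bar Z_a-\frac12\mathbb E\bar Z\|\le\sigma(\int w_a\,d\mu)^{1/2}$. The sum of these norms has mean at most $3\sigma\sqrt{Ns}$. It is therefore at most $12\sigma\sqrt{Ns}$ with probability at least $3/4$. Add the two bounds and multiply by $2/N$. □

The bound (10) is weak on the unknown set $\mathcal I$. The diagonal constraint in (2) removes this defect.

**Lemma 6.3 (Repair of underestimated categories).** *If (10) holds, then the candidate from Step 4 satisfies $\|M-\Delta\|\le263\gamma$.*

*Proof.* Let $\Pi$ project onto the coordinates outside $\mathcal I$, and put $M^*=\Pi\Delta\Pi$. Then $0\preceq M^*\preceq I$ and $M^*_{ii}\le4\rho_i$. By (6) and (8), $\|M^*-\Delta\|\le4\eta$. Since $W^{-1/2}M^*W^{-1/2}=M^*$, (9) and (10) imply

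$$\pm(\widetilde\Delta-M^*)\preceq65\gamma W.$$

By (6), $M^*$ is feasible in (2) with $t=65\gamma$ and $\Omega=65\gamma(W-I)$. The computed point therefore has $t\le66\gamma$. Adding the two sets of constraints gives a diagonal $\Omega'\succeq0$ with

$$\pm(M-M^*)\preceq131\gamma I+\Omega',\qquad \operatorname{tr}(R\Omega')\le131\gamma\eta^2.$$

Let $\Pi'$ project onto the coordinates where $\Omega'_{ii}\le131\gamma$. Then $\|\Pi'(M-M^*)\Pi'\|\le262\gamma$. The omitted coordinates have total $\rho$-mass at most $\eta^2$. By (8), compression by $\Pi'$ moves each of $M$ and $M^*$ by at most $4\eta$. Hence $\|M-\Delta\|\le262\gamma+12\eta\le263\gamma$. □

*Proof of Theorem 2.1.* Condition on Step 1 and assume (5). By Lemmas 5.1 and 6.2, except with probability $e^{-L}$ over the $N$ pairs, each run satisfies (10) with conditional probability at least $e^{-10L}$. All runs then fail with probability at most $\exp(-e^L)\le e^{-L}$. Outside these events, some candidate $M$ has $\|M-\Delta\|\le263\gamma$.

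Now condition on the candidates, and fix one of the at most $e^{22L}$ vectors $x$ of Step 5. By (7), a block contains an unclean pair with probability at most $1/16$. By Chebyshev's inequality, its average of $x^T\bar Zx$ is more than $4\gamma$ from the mean with probability at most $1/16$. Hoeffding's inequality and (9) give

$$\mathbb P\{|\operatorname{med}(x)-x^T\Delta x|>5\gamma\}\le e^{-200L(3/8)^2}\le e^{-23L}.$$

So all medians are within $5\gamma$ of their targets, except with probability $e^{-L}$.

The selection criterion is then at most $268\gamma$ at $M$, and hence also at $\widehat M$. The vector chosen for these two candidates gives $\|\widehat M-M\|\le536\gamma$. By (5), $|\widehat u-u|\le\eta$, so $\|\widehat u\widehat u^T-uu^T\|\le\gamma$. Altogether

$$\|\widehat D-D\|\le800\gamma<\varepsilon/2,$$

with failure probability at most $4e^{-L}\le\delta$. The bounds on $\widehat d$ follow from the triangle inequality. The number of observations is $(1538s+200L)b$. Section 9 accounts for the running time. □

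## 7 Covariance-deficit bounds with the sharp degree dependence

Here KL denotes relative entropy in natural units, and TV is half the $\ell^1$ distance.

**Theorem 7.1 (Multinomial approximation).** *Every homogeneous Lorentzian count law of degree $k\ge2$ satisfies*

$$\operatorname{TV}(\mathcal L(A),\operatorname{Mult}(k,q))\le\frac72\operatorname{tr}D, \tag{11}$$

$$\operatorname{KL}(\mathcal L(A)\,\|\operatorname{Mult}(k,q))\le\frac{k(H_k+19)}{2(k-1)}\operatorname{tr}D. \tag{12}$$

*The smallest coefficient valid in (12) for all such laws of degree $k$ is $\frac12\log k+O(1)$.*

On the event of Theorem 2.1, the total variation is thus at most $\frac72(m-1)\widehat d$. This observable bound does not involve the degree.

### 7.1 Predictive means and deficits

Remove the categories of mean zero, and reveal the balls in uniform random order $X_1,\dots,X_k$. Let $\mathcal F_r$ be generated by the first $r$ labels, and write $n=k-r$. Given $\mathcal F_r$, the remaining count has a normalized derivative of $p$ as its generating polynomial. It is therefore Lorentzian of degree $n$.

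Let $\pi_r$ be its mean fraction. For $n\ge2$, let $J_r$ and $D_r$ be its pair law and deficit, and put $\Gamma_r=\pi_r\pi_r^T-J_r$. Define

$$x_{r,i}=\pi_{r,i}/q_i,\qquad \beta_{r,i}=(\Gamma_r)_{ii}/q_i^2,\qquad \beta_{k-1,i}=0.$$

Then $x_{0,i}=1$ and $\sum_iq_i\beta_{0,i}=\operatorname{tr}D/(k-1)$. The next lemma is a diagonal form of the covariance recursion behind trickle-down [16] and localization [6] arguments.

**Lemma 7.2 (One revealed ball).** *Fix $i$ and $r\le k-2$. Write $x,\beta$ for the values at time $r$, and $x',\beta'$ for those at time $r+1$. Then*

$$0\le\beta\le x^2,\qquad \mathbb E_rx'=x,\qquad |x'-x|\le\sqrt\beta,$$

$$v:=\mathbb E_r(x'-x)^2\le\frac{\|D_r\|\beta}{n-1},\qquad \mathbb E_r\beta'\le\beta+v.$$

*Proof.* Write $\pi=\pi_r$ and $\Gamma=\Gamma_r$. Lemma 3.1 gives $\Gamma_{ij}=\sqrt{\pi_i\pi_j}(D_r)_{ij}/(n-1)$, so $\Gamma\succeq0$. Also $\Gamma\mathbf 1=0$ and $\Gamma_{jj}\le\pi_j^2$. When $X_{r+1}=j$, the mean fraction $\pi_i$ changes by $-\Gamma_{ij}/\pi_j$. These facts prove the first line. Next,

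$$q_i^2v=\sum_{j:\pi_j>0}\frac{\Gamma_{ij}^2}{\pi_j}=\frac{\pi_i(D_r^2)_{ii}}{(n-1)^2}\le\frac{\|D_r\|\Gamma_{ii}}{n-1}.$$

By exchangeability, $x^2-\beta=\mathbb P(X_{k-1}=X_k=i\mid\mathcal F_r)/q_i^2$. This is a martingale, so $\mathbb E_r\beta'=\beta+v$ for $n\ge3$. For $n=2$ we have $\beta'=0$. □

### 7.2 Stopped replacement and total variation

We replace the remaining count by a multinomial with its current conditional mean, one ball at a time. The second-moment step below is the one used in Roos's smoothing estimate [17], as presented in [19, Lemma 7.5].

**Lemma 7.3 (One-step replacement).** *For $r\le k-2$, conditionally on $\mathcal F_r$,*

$$\operatorname{TV}\Big(\mathbb E_r\big[\delta_{e_{X_{r+1}}}*\operatorname{Mult}(n-1,\pi_{r+1})\big],\ \operatorname{Mult}(n,\pi_r)\Big)\le\frac{\sqrt2\|D_r\|_F+\|D_r\|_F^2}{2(n-1)}.$$

*Proof.* On the support of $\pi=\pi_r$, put $g(i,j)=(\Gamma_r)_{ij}/(\pi_i\pi_j)$. This symmetric kernel has $\pi$-mean zero in each variable. Let $\kappa_j=\sum_i\pi_ig(i,j)^2$. By Lemma 3.1,

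$$\kappa_j=\frac{(D_r^2)_{jj}}{(n-1)^2\pi_j}\le\frac1{n-1},\qquad \sum_j\pi_j\kappa_j=\frac{\|D_r\|_F^2}{(n-1)^2}.$$

The first law in the lemma is the histogram law of a word $(y_1,\dots,y_n)$ whose density against $\pi^{\otimes n}$ is

$$\prod_{a=2}^n(1-g(y_1,y_a))=1-\sum_{a=2}^ng(y_1,y_a)+E.$$

Averaging this density over permutations gives the likelihood ratio of the histograms. The linear sum averages to $n^{-1}\sum_{a\ne a'}g(y_a,y_{a'})$. Distinct unordered pairs are orthogonal, so its $L^2$ norm is at most $\sqrt2\|D_r\|_F/(n-1)$.

Under $\pi^{\otimes n}$, orthogonality also gives

$$\mathbb E[E^2\mid y_1=j]=(1+\kappa_j)^{n-1}-1-(n-1)\kappa_j\le(n-1)^2\kappa_j^2.$$

Hence $\mathbb E|E|\le\|D_r\|_F^2/(n-1)$. Averaging over permutations does not increase this $L^1$ norm. Add the two bounds and halve. □

*Proof of (11).* Consider the potential

$$\Psi_r=\frac{n-1}2\sum_iq_i\big[3\beta_{r,i}+(1-x_{r,i})^2\big],\qquad \Psi_0=\tfrac32\operatorname{tr}D.$$

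For $x>0$ and $0\le\beta\le x^2$, one has $2\beta/x\le3\beta+(1-x)^2$. Indeed, the inequality is affine in $\beta$, holds at $\beta=0$, and reads $(2x-1)^2\ge0$ at $\beta=x^2$. Therefore

$$\|D_r\|_F\le\operatorname{tr}D_r=(n-1)\sum_{i:x_{r,i}>0}q_i\beta_{r,i}/x_{r,i}\le\Psi_r. \tag{13}$$

Lemma 7.2 and (13) give

$$\mathbb E_r\Psi_{r+1}\le\frac{n-2}{n-1}\Psi_r+2\|D_r\|\sum_iq_i\beta_{r,i}\le\Psi_r-\frac{\Psi_r}{n-1}\Big(1-\frac43\Psi_r\Big). \tag{14}$$

Let $\tau_r$ be the total variation between the conditional law of the remaining count and $\operatorname{Mult}(n,\pi_r)$. We prove $\tau_r\le\frac73\Psi_r$ by backward induction, starting from $\tau_{k-1}=0$.

If $\Psi_r\ge3/7$, the claim holds because $\tau_r\le1$. Otherwise (13) shows that the error in Lemma 7.3 is at most $\Psi_r/(n-1)$. Convexity of total variation, the induction hypothesis and (14) then give

$$\tau_r\le\mathbb E_r\tau_{r+1}+\frac{\Psi_r}{n-1}\le\frac73\Big(\Psi_r-\frac37\frac{\Psi_r}{n-1}\Big)+\frac{\Psi_r}{n-1}=\frac73\Psi_r.$$

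At $r=0$ this is (11). □

### 7.3 A summable cubic remainder and relative entropy

The proof in [19] bounds relative entropy by $\chi^2$, which loses a factor two near the reference law. We use instead

$$\phi(x)\le\tfrac12(1-x)^2+\tfrac12w(x),\qquad w(x)=(1-x)_+^3. \tag{15}$$

For $x\ge1$ this follows from $\phi''\le1$. For $x=1-y\le1$ it follows from $\phi(x)=\sum_{l\ge2}y^l/(l(l-1))$. The cubic term contributes no logarithm.

**Lemma 7.4 (Quadratic and cubic sums).** *For each category, with its index suppressed,*

$$\sum_{r=0}^{k-1}\mathbb E(1-x_r)^2\le k(H_k-1)\beta_0,\qquad \sum_{r=0}^{k-1}\mathbb Ew(x_r)\le20k\beta_0.$$

*Proof.* Lemma 7.2 and $\|D_r\|\le1$ give $\mathbb E\beta_r\le k\beta_0/n$. Summing the variance increments gives $\mathbb E(1-x_r)^2\le(k/n-1)\beta_0$, as in [19, Proposition 7.3]. This proves the first bound.

Let $\psi(\beta)=3\beta-2\beta^{3/2}$ on $[0,1]$, and $\psi(\beta)=1$ for $\beta\ge1$. This function is concave and nondecreasing, and $\psi(\beta)-\beta\psi'(\beta)=\min\{1,\beta^{3/2}\}$. Lemma 7.2 gives

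$$(n-1)\mathbb E_r\psi(\beta')\le(n-1)\psi(\beta)+\beta\psi'(\beta)=n\psi(\beta)-\min\{1,\beta^{3/2}\}.$$

Telescoping yields

$$\sum_{r=0}^{k-2}\mathbb E\min\{1,\beta_r^{3/2}\}\le k\psi(\beta_0)\le3k\beta_0. \tag{16}$$

We claim that

$$(n-1)\big(\mathbb E_rw(x')-w(x)\big)\le\tfrac14w(x)+5\min\{1,\beta^{3/2}\}. \tag{17}$$

Suppose first that $\beta\le1$. The function $w''=6(1-x)_+$ is $6$-Lipschitz. Taylor's formula and Lemma 7.2 bound the left side by $3(1-x)_+\beta+\beta^{3/2}$. The arithmetic–geometric mean inequality gives $3(1-x)_+\beta\le w(x)/4+4\beta^{3/2}$, as needed.

If $\beta>1$, then $x>1$. Hence $w(x)=0$ and $w(x')\le(1-x'/x)^2$. The left side of (17) is at most $\beta/x^2\le1$. This proves the claim.

Let $\Sigma=\sum_{r=0}^{k-1}\mathbb Ew(x_r)$. Since $w(x_0)=0$, summation by parts, (17) and (16) give

$$\Sigma=\sum_{r=0}^{k-2}(k-r-1)\,\mathbb E[w(x_{r+1})-w(x_r)]\le\Sigma/4+15k\beta_0.\qquad\square$$

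*Proof of (12) and of its sharpness.* Given the histogram, the order of the balls is uniform under both laws. The chain rule therefore gives

$$\operatorname{KL}(\mathcal L(A)\,\|\operatorname{Mult}(k,q))=\sum_{r=0}^{k-1}\sum_iq_i\,\mathbb E\phi(x_{r,i}).$$

Now (15) and Lemma 7.4 prove (12).

For sharpness take $A=(\lfloor k/2\rfloor,\lceil k/2\rceil)$ almost surely, following [19, Proposition 7.4]. Then $\operatorname{tr}D=1$. By Stirling's formula, the matching binomial gives this point mass of order $k^{-1/2}$. The relative entropy is thus $\frac12\log k+O(1)$. □

## 8 Category, accuracy and confidence lower bound

We extend the degree-two construction of [19, Proposition 8.1] to every degree, and add the dependence on $\delta$.

**Proposition 8.1.** *Let $k,m\ge2$, $0<\varepsilon\le1/5$ and $0<\delta\le1/4$. Suppose a test based on $N$ observations distinguishes $D=0$ from $\|D\|=2\varepsilon$ among Lorentzian laws of degree $k$, with both errors at most $\delta$. Then, even if the mean is supplied,*

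$$N\ge\frac{m+\log(1/\delta)}{252\,\varepsilon^2}.$$

*Consequently the sample order in Theorem 2.1 is optimal, both for $\widehat D$ and for $\widehat d$.*

*Proof.* Put $l=\lfloor m/2\rfloor$, $h=\lfloor k/2\rfloor$ and $c=k\varepsilon/h\le3\varepsilon$. Let $q$ be uniform on $2l$ categories, and take $\operatorname{Mult}(k,q)$ as the null law. For $\omega\in\{-1,1\}^l$, set $f_\omega=(\omega,-\omega)$ and

$$p_\omega(z)=\langle q,z\rangle^{k-2h}\Big[\langle q,z\rangle^2-c\Big(\sum_iq_if_\omega(i)z_i\Big)^2\Big]^h.$$

This is a product of nonnegative linear forms, so it is Lorentzian. Its mean fraction is $q$. Adding the covariances of the factors shows that its deficit has rank one and norm $2hc/k=2\varepsilon$.

The likelihood ratio of a uniformly ordered observation is

$$\ell_\omega(y)=\sum_{j=0}^h(-c)^j\binom hj\binom k{2j}^{-1}\sum_{|S|=2j}\ \prod_{a\in S}f_\omega(y_a).$$

Put $t=\langle\omega,\omega'\rangle/l$. Orthogonality under the null and $\binom hj^2\le\binom k{2j}$ give

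$$\mathbb E\ell_\omega\ell_{\omega'}=\sum_j\binom hj^2\binom k{2j}^{-1}(ct)^{2j}\le\frac1{1-c^2t^2}\le e^{18\varepsilon^2t^2}.$$

Mix the $N$-sample laws uniformly over $\omega$. For independent uniform $\omega,\omega'$, the variable $t$ is an average of $l$ independent signs. If $N\varepsilon^2\le l/72$, the mixture therefore satisfies

$$1+\chi^2\le\mathbb Ee^{18N\varepsilon^2t^2}\le(1-36N\varepsilon^2/l)^{-1/2}\le\sqrt2.$$

Its total variation from the null is then below $1/3$, which excludes the test. Since $l\ge m/3$, we obtain $216N\varepsilon^2\ge m$.

For one fixed $\omega$, Cauchy–Schwarz on the rejection event gives $(1-\delta)^2\le\delta e^{18N\varepsilon^2}$. Since $(1-\delta)^2\ge\sqrt\delta$, we obtain $36N\varepsilon^2\ge\log(1/\delta)$. Add the two inequalities. For the last assertion, rejecting when $\widehat d>\varepsilon$ is such a test. □

## 9 Computation and scope

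As in [19], arithmetic and spectral decompositions are treated as exact. We count a binomial draw as one operation, so a pair costs $O(m)$ operations. There are $O(\delta^{-11})$ runs. Each costs $O(Nm^3)$ operations and one strictly feasible semidefinite program with matrix blocks of size $m$. That program need only be solved to accuracy $\gamma$, which takes time polynomial in $m$, $\log N_0$ and $\log k$. Step 5 is polynomial in the number of candidates, $m$ and $Lb$.

The constants are not optimized. Those of Theorem 2.1 are much larger than those of [19], so the gain is in the order. The bound (11) improves the coefficient $2h_k-1$ for every $k\ge12$, while (12) improves $h_k$ only for large $k$.

Two questions remain open here. We do not know whether the optimal sample order can be reached in time polynomial in $\log(1/\delta)$. We also do not determine the best degree-free constant in (11); the deterministic binary count shows that it lies between $1$ and $7/2$.

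## Statements and Declarations

**Data availability.** No data were used.

**AI assistance.** The proofs and text were produced by an AI system.

## References

[1] P. Abdalla and N. Zhivotovskiy, Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails, *Journal of the European Mathematical Society* **28** (2026), 1809–1847.

[2] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid, *Annals of Mathematics* **199** (2024), 259–299.

[3] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM Journal on Computing* **41** (2012), 1704–1721.

[4] F. Benaych-Georges, C. Bordenave and A. Knowles, Spectral radii of sparse random matrices, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **56** (2020), 2141–2161.

[5] P. Brändén and J. Huh, Lorentzian polynomials, *Annals of Mathematics* **192** (2020), 821–891.

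[6] Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, *Proceedings of FOCS* (2022).

[7] C. Daskalakis, G. Kamath and C. Tzamos, On the structure, covering, and learning of Poisson multinomial distributions, *Proceedings of FOCS* (2015). arXiv:1504.08363.

[8] U. Feige and E. Ofek, Spectral techniques applied to sparse random graphs, *Random Structures & Algorithms* **27** (2005), 251–275.

[9] A. Jain and A. Orlitsky, Linear-sample learning of low-rank distributions (2020). arXiv:2010.00064.

[10] A. Jaramillo and J. Melbourne, Quantitative limit theorems via relative log-concavity (2022). arXiv:2210.11632.

[11] I. Kortchemski, A total variation threshold for the first coordinates of uniform parking functions via Lorentzian polynomials (2026). arXiv:2610.40082.

[12] C. M. Le, E. Levina and R. Vershynin, Concentration and regularization of random graphs, *Random Structures & Algorithms* **51** (2017), 538–561.

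[13] G. Lugosi and S. Mendelson, Risk minimization by median-of-means tournaments, *Journal of the European Mathematical Society* **22** (2020), 925–965.

[14] K. Marton, A simple proof of the blowing-up lemma, *IEEE Transactions on Information Theory* **32** (1986), 445–446.

[15] S. Minsker, Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries, *Annals of Statistics* **46** (2018), 2871–2903.

[16] I. Oppenheim, Local spectral expansion approach to high dimensional expanders part I: descent of spectral gaps, *Discrete & Computational Geometry* **59** (2018), 293–330.

[17] B. Roos, Closeness of convolutions of probability measures, *Bernoulli* **16** (2010), 23–50.

[18] S. Schubr, Covariance-spectrum certificates for homogeneous stable count laws, edition 9. Luminary Research Archive, November 2026. doi:10.5281/zenodo.24472412.

[19] S. Schubr, Degree-uniform covariance-deficit estimation for Lorentzian count laws, edition 6, November 26, 2026.

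[20] N. Srivastava and R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, *Annals of Probability* **41** (2013), 3081–3111.

[21] R. Tang, J. Chhor, O. Klopp, A. B. Tsybakov and A. R. Zhang, Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling (2026). arXiv:2605.24858.
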